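\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}

\newcommand{\XDP}{\textsf{XDP}}
\newcommand{\PXDP}{\textsf{PXDP}}
\newcommand{\DP}{\textsf{DP}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\dX}{d_{\calx}}
\newcommand{\distH}{D_{\mathcal{H}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Qrr}{Q_{\mathsf{rr}}}
\newcommand{\Qlsh}{Q_{\mathsf{LSHRR}}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\title{A Direct Proof of Extended Differential Privacy for Randomized Response on Locality Sensitive Hashes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of Extended Differential Privacy for LSHRR}
\institute{}
\maketitle

\begin{abstract}
Extended differential privacy lets the privacy budget for two inputs grow with their distance. Fernandes, Kawamoto, and Murakami proved such a guarantee for LSHRR, a mechanism that perturbs each bit of a locality sensitive hash. Their proof quotes the Chernoff--Hoeffding theorem, which carries all of its quantitative content.

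In this paper, we prove their theorem directly from the definitions, with the same constants and for every LSH scheme that they cover. The only calculation is a one-line integral, which we estimate using $t(1-t)\le 1/4$. The proof needs no auxiliary lemma, concentration inequality, moment generating function, or relative entropy. The same integral also gives their tighter bound. Finally, we show that the theorem implies the binomial tail bound, so a self-contained proof cannot avoid establishing that bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Extended differential privacy} (extended \DP{})~\cite{CABP13} requires that nearby inputs be hard to tell apart, and asks less of distant ones. Fernandes, Kawamoto, and Murakami~\cite{FKM21} achieved it for the angular distance with a mechanism called \emph{LSHRR}. A user computes a $\kappa$-bit \emph{locality sensitive hash} (LSH) of her input and reports each bit through randomized response with parameter $\varepsilon$. Their main theorem says that, for two inputs at distance $p$, the privacy loss exceeds
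\[
\varepsilon\kappa p+\varepsilon\sqrt{\tfrac{\kappa}{2}\ln\tfrac1\delta}
\]
with probability at most $\delta$.

The proof in~\cite{FKM21} has four parts: a privacy bound for bitwise randomized response, a lemma on the distribution of the Hamming distance between hashes, the Chernoff--Hoeffding theorem, and a lemma converting one privacy notion into another. The third part supplies the square-root term and is quoted without proof. Its usual derivations pass through an intermediate quantity, either an exponential moment or a relative entropy, which must then be estimated separately.

In this paper, we do without such a quantity. The two hashes disagree on exactly a given set of $k$ positions with probability $p^k(1-p)^{\kappa-k}$. Write the privacy budget as $\varepsilon\kappa q$, so that only sets with $k>\kappa q$ can exceed it. For each of these sets, the logarithmic derivative of $t^k(1-t)^{\kappa-k}$ is at least $4\kappa(q-t)$ between $p$ and $q$. Raising $p$ to $q$ therefore multiplies its probability by at least $e^{2\kappa(q-p)^2}=1/\delta$. The new probabilities add up to at most $1$, so the old ones add up to at most $\delta$.

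\smallskip
\noindent\textbf{Contributions.}
We obtain the following results.
\begin{itemize}
\item We give a short, self-contained proof of both conclusions of \cite[Theorem~1]{FKM21} (Theorem~\ref{thm:main}). Omitting one estimate from it yields the tighter bound of \cite[Proposition~5]{FKM21} (Proposition~\ref{prop:tighter}).
\item We show that the binomial tail bound quoted in~\cite{FKM21} is itself a limiting case of the theorem (Proposition~\ref{prop:converse}). We then compare our proof with the earlier one, completed by the shortest derivations of that bound that we know.
\end{itemize}

Appendix~\ref{sec:proofs} contains the proofs in full.

\section{Related Work}
\label{sec:related}

\subsection{Privacy-Preserving LSH}

The mechanism, the two privacy notions, and the statements of Theorem~\ref{thm:main} and Proposition~\ref{prop:tighter} are due to Fernandes \textit{et al.}~\cite{FKM21}. From them we also take the observation that each disagreeing bit costs at most $\varepsilon$. Aum\"uller \textit{et al.}~\cite{ABS20} analyze randomized response on MinHash values by charging to $\delta$ the event that two hashes disagree too often. We use this standard device as well. More recently, Cui \textit{et al.}~\cite{CLDW26} applied LSHRR to semantic search with fixed, pretrained hash functions. We know of no later simplification of the proof for randomly drawn hash functions.

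\subsection{Binomial Tail Bounds}
\label{sub:tails}

Let $Z$ be binomial with parameters $\kappa$ and $p$, and let $\alpha>0$. The inequality
\begin{equation}\label{eq:tail}
\Pr[Z\ge\kappa(p+\alpha)]\le e^{-2\kappa\alpha^2}
\end{equation}
goes back to Chernoff~\cite{Chernoff52}, Okamoto~\cite{Okamoto59}, and Hoeffding~\cite{Hoeffding63}. Mulzer~\cite{Mulzer18} surveys five ways to prove bounds of this kind. Four of them give a relative entropy in the exponent, from which \eqref{eq:tail} follows by Pinsker's inequality. The fifth loses a constant factor in the exponent, as does the combinatorial approach of Kuszmaul~\cite{Kuszmaul25}. These last two would not give the theorem at full strength.

Our calculation combines two known ideas. The first is to bound a probability by pointwise comparison with a second distribution. This is the likelihood ratio method of Chen~\cite{Chen13} and the encoding argument of Morin, Mulzer, and Reddad~\cite{MMR17}. The version in \cite[Sect.~3.4]{Mulzer18} uses the same two distributions as we do and is the closest earlier argument. The second idea is to integrate and use $t(1-t)\le1/4$, as in a textbook proof of the binary Pinsker inequality~\cite{PW25}. What we add is to apply the second idea directly to the probability of each disagreement set, which removes the steps that otherwise connect the two.

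\section{Preliminaries}
\label{sec:prelim}

This section recalls the setting of~\cite{FKM21}. Let $\calx$ be the set of inputs, $\kappa\ge1$ an integer, $\calv=\{0,1\}^\kappa$, and $\varepsilon\ge0$. For a randomized algorithm $A$ run on $x$, the probabilities of an output $y$ and of an output set $S$ are written $A(x)[y]$ and $A(x)[S]$.

\subsection{Locality Sensitive Hashing (LSH)}

\begin{definition}[LSH]\rm
An \emph{LSH scheme} for a dissimilarity function $\dX:\calx\times\calx\to[0,1]$ is a distribution $\distH$ on functions $h:\calx\to\{0,1\}$ satisfying
\[
\Pr_{h\sim\distH}[h(x)\ne h(x')]=\dX(x,x')\qquad(x,x'\in\calx).
\]
Its \emph{$\kappa$-bit LSH function} is $H=(h_1,\dots,h_\kappa)$, where the $h_i$ are independent samples from $\distH$.
\end{definition}

For example, the sign of a Gaussian random projection is an LSH scheme for the angular distance~\cite{Charikar02}. Our results hold for any scheme.

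\subsection{Privacy Mechanisms and Privacy Measures}

Randomized response~\cite{Warner65} keeps a bit $b$ with probability $\Qrr(b)[b]=\frac{e^\varepsilon}{1+e^\varepsilon}$ and flips it with probability $\Qrr(b)[1-b]=\frac{1}{1+e^\varepsilon}$.

\begin{definition}[LSHRR]\rm
For $x\in\calx$ and $y\in\calv$, put
\begin{equation}\label{eq:mech}
Q_H(x)[y]=\prod_{i=1}^\kappa\Qrr(h_i(x))[y_i],
\qquad
\Qlsh(x)[y]=\mathbb{E}_H\bigl[Q_H(x)[y]\bigr].
\end{equation}
The mechanism $\Qlsh$ is called the \emph{$\varepsilon$-LSHRR}.
\end{definition}

In the next two definitions, $\xi\ge0$ and $\delta\in[0,1]$ are functions on $\calx\times\calx$, possibly constant.

\begin{definition}[Extended \DP{}]\rm
LSHRR provides \emph{$(\xi,\delta)$-\XDP{}} if every $x,x'\in\calx$ and $S\subseteq\calv$ satisfy
\[
\Qlsh(x)[S]\le e^{\xi(x,x')}\,\Qlsh(x')[S]+\delta(x,x').
\]
\end{definition}

\begin{definition}[Probabilistic extended \DP{}]\rm
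Draw $H$, and then draw $y$ from $Q_H(x)$. The \emph{privacy loss} is the random variable
\[
\Loss_{x,x'}=\ln\frac{Q_H(x)[y]}{Q_H(x')[y]}.
\]
LSHRR provides \emph{$(\xi,\delta)$-\PXDP{}} if $\Pr[\Loss_{x,x'}>\xi(x,x')]\le\delta(x,x')$ for every $x,x'\in\calx$.
\end{definition}

The same $H$ appears in the numerator and the denominator. It is the shared randomness of \cite[Definition~8]{FKM21}.

\section{Privacy Analysis of LSHRR}
\label{sec:analysis}

We first state the main theorem. Its parameter $\varepsilon'$ is defined only for $0<\delta\le1$, and we cover this entire range.

\begin{theorem}[\PXDP{}/\XDP{} of LSHRR~\cite{FKM21}]\label{thm:main}
For $\delta\in(0,1]$, put $\varepsilon'=\varepsilon\sqrt{\frac{-\ln\delta}{2}}$ and $\xi(x,x')=\varepsilon\kappa\dX(x,x')+\varepsilon'\sqrt\kappa$. Then both $(\xi,\delta)$-\PXDP{} and $(\xi,\delta)$-\XDP{} hold for the $\varepsilon$-LSHRR.
\end{theorem}

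For each pair of inputs, the proof sets aside a collection of hash functions of probability at most $\delta$. Every remaining hash function respects the budget on \emph{all} outputs, so both conclusions can be read off at once.

If we evaluate the integral in the proof without using $t(1-t)\le1/4$, we obtain the bound used for the experiments in~\cite{FKM21}.

\begin{proposition}[Tighter bound~\cite{FKM21}]\label{prop:tighter}
Let $\alpha>0$. Writing $p=\dX(x,x')$ and $q=p+\alpha$, put $\xi_\alpha(x,x')=\varepsilon\kappa q$ and
\[
\delta_\alpha(x,x')=e^{-\kappa\DKL(q\|p)},
\qquad
\DKL(q\|p)=q\ln\tfrac qp+(1-q)\ln\tfrac{1-q}{1-p},
\]
with $\delta_\alpha(x,x')=0$ if $p=0$ or $q\ge1$. Then both $(\xi_\alpha,\delta_\alpha)$-\PXDP{} and $(\xi_\alpha,\delta_\alpha)$-\XDP{} hold for the $\varepsilon$-LSHRR.
\end{proposition}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\subsection{Necessity of the Tail Bound}

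One might hope that the noise of randomized response allows a proof that bypasses \eqref{eq:tail}. The next proposition, which is not used in proving Theorem~\ref{thm:main}, rules this out.

\begin{proposition}[Privacy implies the tail bound]\label{prop:converse}
The \XDP{} conclusion of Theorem~\ref{thm:main}, restricted to two-point input spaces, implies \eqref{eq:tail} for all $\kappa\ge1$, $p\in[0,1]$, and $\alpha>0$.
\end{proposition}

Thus to quote \eqref{eq:tail} is to quote the limit $\varepsilon\to\infty$ of the theorem being proved. A comparison of complete proofs has to count the proof of \eqref{eq:tail}.

\subsection{Steps Removed}

The main text of~\cite{FKM21} introduces the theorem through a concentrated variant of \XDP{}. The proof in its appendix does not depend on that variant, so we do not count its removal as a saving. We know two short ways to make that proof self-contained.

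\smallskip
\noindent\textbf{Through exponential moments~\cite{Hoeffding63}.}
One applies Markov's inequality to $e^{sZ}$ and factors the expectation. Each factor is bounded by Hoeffding's lemma, which requires a second-derivative estimate and Taylor's formula. Finally, one chooses $s$. Our proof has no auxiliary parameter to choose and takes a single first derivative.

\smallskip
\noindent\textbf{Through relative entropy~\cite{Mulzer18}.}
One (i) shows that the likelihood ratio is monotone in the number $k$ of disagreements, (ii) evaluates it at the threshold to obtain $e^{\kappa\DKL(q\|p)}$, (iii) sums over outcomes, and (iv) proves $\DKL(q\|p)\ge2(q-p)^2$. Our proof keeps (iii), and replaces (i), (ii), and (iv) by one line that is no longer than the proof of (iv) alone.

\smallskip
Both routes then finish with the general implication from \PXDP{} to \XDP{}, proved in~\cite{FKM21} by splitting the output set separately for each seed. In our proof, it suffices to take the expectation of one inequality.

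\section{Conclusion}
\label{sec:conclusion}

We derived the \PXDP{} and \XDP{} guarantees of LSHRR from one pointwise inequality on disagreement sets, with no loss in the constants. The ingredients are classical. The simplification is that the concentration step, previously a separate theorem, becomes one line inside the privacy proof.

\appendix

\section{Proofs of the Results}
\label{sec:proofs}

\noindent\textbf{Theorem~\ref{thm:main} (restated).}
\emph{For $\delta\in(0,1]$ and $\xi(x,x')=\varepsilon\kappa\dX(x,x')+\varepsilon\sqrt{\frac{-\kappa\ln\delta}{2}}$, both $(\xi,\delta)$-\PXDP{} and $(\xi,\delta)$-\XDP{} hold for the $\varepsilon$-LSHRR.}

\begin{proof}
Fix $x,x'\in\calx$. Put $p=\dX(x,x')$ and $q=p+\sqrt{\frac{-\ln\delta}{2\kappa}}$, so that $\xi:=\xi(x,x')=\varepsilon\kappa q$. Let $I_H=\{i: h_i(x)\ne h_i(x')\}$. Call $H$ \emph{bad} if $|I_H|>\kappa q$, and \emph{good} otherwise.

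We claim that $\Pr[H\text{ is bad}]\le\delta$. This probability is zero if $p=0$ or $q\ge1$, so assume $0<p\le q<1$. By independence, $I_H$ has distribution $w_p$, where $w_t(I)=t^{|I|}(1-t)^{\kappa-|I|}$ for $I\subseteq\{1,\dots,\kappa\}$. If $|I|>\kappa q$ and $t\in[p,q]$, then $|I|-\kappa t\ge\kappa(q-t)\ge0$. Since $t(1-t)\le1/4$, every such $I$ satisfies
\begin{equation}\label{eq:key}
\ln\frac{w_q(I)}{w_p(I)}
=\int_p^q\frac{|I|-\kappa t}{t(1-t)}\,dt
\ \ge\ \int_p^q4\kappa(q-t)\,dt
=2\kappa(q-p)^2=-\ln\delta.
\end{equation}
That is, $w_p(I)\le\delta\,w_q(I)$. Summing over these $I$ proves the claim, because $w_q$ is a probability distribution.

By \eqref{eq:mech}, each $i\in I_H$ contributes a factor $e^{\pm\varepsilon}$ to $Q_H(x)[y]/Q_H(x')[y]$, and every other $i$ contributes $1$. For good $H$, this ratio is thus at most $e^{\varepsilon\kappa q}=e^{\xi}$ for all $y$. Hence $\Pr[\Loss_{x,x'}>\xi]\le\Pr[H\text{ is bad}]\le\delta$, which is \PXDP{}. Moreover, every $H$ and every $S\subseteq\calv$ satisfy
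\[
Q_H(x)[S]\le e^{\xi}\,Q_H(x')[S]+\mathbf{1}[H\text{ is bad}],
\]
and taking the expectation over $H$ gives \XDP{}.
\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:tighter} (restated).}
\emph{For $\alpha>0$, both $(\xi_\alpha,\delta_\alpha)$-\PXDP{} and $(\xi_\alpha,\delta_\alpha)$-\XDP{} hold for the $\varepsilon$-LSHRR.}

\begin{proof}
Repeat the preceding proof with $q=p+\alpha$ and $\delta=\delta_\alpha(x,x')$, replacing \eqref{eq:key} by
\[
\ln\frac{w_q(I)}{w_p(I)}
\ge\kappa\int_p^q\frac{q-t}{t(1-t)}\,dt
=\kappa\int_p^q\Bigl(\frac qt-\frac{1-q}{1-t}\Bigr)dt
=\kappa\DKL(q\|p).
\]
The right-hand side equals $-\ln\delta$, as required.
\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:converse} (restated).}
\emph{The \XDP{} conclusion of Theorem~\ref{thm:main} on two-point input spaces implies \eqref{eq:tail}.}

\begin{proof}
Take $\calx=\{0,1\}$. Let $h$ be the identity with probability $p$ and the constant $0$ otherwise. This is an LSH scheme with $\dX(0,1)=p$. The hash $H(0)$ is the zero string, and the number of ones in $H(1)$ is distributed as $Z$.

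Put $q=p+\alpha$ and $\delta=e^{-2\kappa\alpha^2}$, so that $\xi(1,0)=\varepsilon\kappa q$. Let $S$ be the set of strings with at least $m=\lfloor\kappa q\rfloor+1$ ones. On input $0$, each string in $S$ requires at least $m$ flips, and so has probability at most $e^{-\varepsilon m}$. Therefore \XDP{} gives
\[
\Qlsh(1)[S]\le2^\kappa e^{-\varepsilon(m-\kappa q)}+e^{-2\kappa\alpha^2}.
\]
Let $\varepsilon\to\infty$. The flip probability tends to $0$, so the left-hand side tends to $\Pr[Z>\kappa q]$. The first term on the right tends to $0$, because $m>\kappa q$. Thus $\Pr[Z>\kappa(p+\alpha)]\le e^{-2\kappa\alpha^2}$ for every $\alpha>0$. Applying this with $\alpha'<\alpha$ and letting $\alpha'\uparrow\alpha$ gives \eqref{eq:tail}.
\qed
\end{proof}

\end{document}
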